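# Concave-Convex Decomposition of Polynomials from a Single Convex Form

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the theorem of Wang, Schwing and Urtasun that a polynomial of even degree $d$ is a difference of two convex polynomials of degree at most $d$. We check that the single form $(y_1^2+\cdots+y_d^2)^{d/2}+y_1\cdots y_d$ is convex, and obtain every case of the theorem from it by substitution. The proof uses no dimension count, no spanning set and no sufficiently large constant. It also gives the decomposition in closed form, with a sum-of-squares certificate of convexity.

## 1 Introduction

Polynomial energies arise in many graphical models with continuous variables. To apply the concave-convex procedure (CCCP) [11] to such an energy, one must first split it into a convex and a concave part. Every twice continuously differentiable function on $\mathbb{R}^n$ has such a splitting [5], but that result does not provide polynomial parts. Wang *et al.* [10, Theorem 1] stated that for a polynomial of even degree, both parts can be polynomials of no greater degree.

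Earlier arguments follow three routes. The first shows that the cone of convex polynomials is full-dimensional [10, 1, 9]. The second writes the polynomial as a signed sum of even powers of affine functions, by inverting a matrix [12] or through the classical polarization identity (see, *e.g.*, [4]). The third bounds the growth of the Hessian and adds a large multiple of suitable powers of the norm, as in Lu *et al.* [6]. Related work computes decompositions by linear programming [1, 8].

In this paper we reduce the theorem to one fixed polynomial per degree. Both ingredients are borrowed. Viewing a monomial as a specialization of $y_1\cdots y_d$ is the standard first step of polarization. Dominating a Hessian by that of a power of the norm appears in [2, 6], and for losses built from matrix products in [7]. Our contribution is to combine them so that the remaining work of each route disappears. After the reduction the number of variables equals the degree, and the two Hessian bounds to be compared are the same expression.

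We first give the proof, which relies on no cited result, and then compare it with each of the three routes.

## 2 Polynomial Functions and Their Concave-Convex Decomposition

We begin with notation and the role of the decomposition in inference. Section 2.3 contains the whole proof, and the later subsections record by-products.

### 2.1 Polynomial Potentials

For $m\in\mathbb{N}^n$, write $\mathbf{x}^m=x_1^{m_1}\cdots x_n^{m_n}$ and $|m|=\sum_i m_i$. The norm $\|\cdot\|$ is Euclidean.

**Definition 1.** *The space $\mathcal{P}_d^n$ consists of the real polynomials $f(\mathbf{x})=\sum_{m\in\mathcal{M}}c_m\mathbf{x}^m$ with $|m|\le d$ for all $m\in\mathcal{M}$. Those that are convex on all of $\mathbb{R}^n$ form the subset $\mathcal{C}_d^n$.*

Constants are convex, so the case $d=0$ is trivial. From now on $d\ge 2$ is even, which makes $\|\mathbf{y}\|^d$ a polynomial of degree $d$.

### 2.2 The Decomposition in CCCP

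Given $f=h-g$ with $h$ and $g$ convex, CCCP replaces $g$ by its tangent at the current point and minimizes the resulting convex upper bound on $f$. The iterates are unconstrained, so $h$ and $g$ must be convex on the whole space.

### 2.3 Existence of the Decomposition

We first treat the product of $d$ distinct variables.

**Lemma 1.** *Let $N(\mathbf{y})=\|\mathbf{y}\|^d$ and $M(\mathbf{y})=y_1\cdots y_d$. Then $N$ and $N+M$ are convex on $\mathbb{R}^d$.*

*Proof.* The second derivatives at a point $\mathbf{y}$ in a direction $\mathbf{v}$ satisfy

$$N''=d\|\mathbf{y}\|^{d-2}\|\mathbf{v}\|^2+d(d-2)\|\mathbf{y}\|^{d-4}(\mathbf{y}^T\mathbf{v})^2\;\ge\; d\|\mathbf{y}\|^{d-2}\|\mathbf{v}\|^2, \tag{1}$$

$$|M''|=\Big|\sum_{i\ne j}v_iv_j\prod_{k\ne i,j}y_k\Big|\;\le\;\|\mathbf{y}\|^{d-2}\Big(\sum_{i=1}^d|v_i|\Big)^2\;\le\; d\|\mathbf{y}\|^{d-2}\|\mathbf{v}\|^2, \tag{2}$$

where Eq. (2) uses $|y_k|\le\|\mathbf{y}\|$ and the Cauchy–Schwarz inequality. (For $d=2$, read $\|\mathbf{y}\|^0=1$ and omit the term with coefficient $d(d-2)$.) Hence $N''\ge0$ and $(N+M)''\ge0$. $\square$

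The general case follows by substitution.

**Theorem 1.** *For every $f\in\mathcal{P}_d^n$ there are $h,g\in\mathcal{C}_d^n$ with $f=h-g$.*

*Proof.* Each term $c_m\mathbf{x}^m$ is a product of $d$ affine functions: list its variables with multiplicity, pad the list with ones, and multiply the first entry by $c_m$. Call this list $\mathbf{y}_m(\mathbf{x})\in\mathbb{R}^d$. Then

$$f(\mathbf{x})=\underbrace{\sum_{m\in\mathcal{M}}(N+M)(\mathbf{y}_m(\mathbf{x}))}_{h(\mathbf{x})}\;-\;\underbrace{\sum_{m\in\mathcal{M}}N(\mathbf{y}_m(\mathbf{x}))}_{g(\mathbf{x})}. \tag{3}$$

Affine substitutions and sums preserve convexity and do not raise the degree, so $h,g\in\mathcal{C}_d^n$ by Lemma 1. $\square$

### 2.4 Constructing the Decomposition in Closed Form

Eq. (3) is already explicit. For computation it is convenient to move the size of each coefficient outside the power.

**Corollary 1.** *For $f=\sum_m c_m\mathbf{x}^m\in\mathcal{P}_d^n$, let*

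$$g(\mathbf{x})=\sum_{m\in\mathcal{M}}|c_m|\Big(d-|m|+\sum_{i=1}^n m_ix_i^2\Big)^{d/2}. \tag{4}$$

*Then $g$ and $f+g$ belong to $\mathcal{C}_d^n$.*

*Proof.* Apply Eq. (3) to $\pm\mathbf{x}^m$, with the sign of $c_m$. Up to sign, its list contains $m_i$ copies of $x_i$ and $d-|m|$ ones, so its squared norm is the bracket in Eq. (4). Multiply by $|c_m|$ and sum over $m$. $\square$

Each summand of Eq. (4) involves only the variables of its own monomial, so the decomposition adds no edges to a graphical model. Terms that are already convex can be left alone. For example, the Rosenbrock function is

$$f=(1-x_1)^2+100x_2^2+100x_1^4-200x_1^2x_2 .$$

Only its last term needs treatment, and we may take $g=200(1+2x_1^2+x_2^2)^2$. We do not claim that Eq. (4) adds the least possible curvature.

### 2.5 Extensions

**Homogeneous and odd-degree polynomials:** If $f$ is homogeneous of degree $d$, no padding occurs, and $h$ and $g$ are homogeneous of degree $d$ too. Polynomials of odd degree $d-1$ lie in $\mathcal{P}_d^n$ and are therefore covered.

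**Sum-of-squares certificates:** A polynomial $p$ is *SOS-convex* if $\mathbf{w}^T\nabla^2p(\mathbf{x})\mathbf{w}$ is a sum of squares (SOS) of polynomials in $(\mathbf{x},\mathbf{w})$. Ahmadi and Hall [1, Corollary 1] showed that $h$ and $g$ can be chosen SOS-convex. Completing squares in Lemma 1 recovers this result.

**Proposition 1.** *The polynomials $h$ and $g$ in Eq. (3) are SOS-convex.*

*Proof.* Eq. (1) shows that $N''$ and $N''-d\|\mathbf{y}\|^{d-2}\|\mathbf{v}\|^2$ are SOS. For $i<j$, factor $\prod_{k\ne i,j}y_k=a_{ij}a_{ji}$ into two monomials of degree $(d-2)/2$. Then

$$d\|\mathbf{y}\|^{d-2}\|\mathbf{v}\|^2+M''=\|\mathbf{y}\|^{d-2}\|\mathbf{v}\|^2+\sum_{i<j}(a_{ij}v_i+a_{ji}v_j)^2+\sum_{i\ne j}\big(\|\mathbf{y}\|^{d-2}-a_{ij}^2\big)v_i^2 .$$

The expansion of $\|\mathbf{y}\|^{d-2}$ consists of the squares of all monomials of degree $(d-2)/2$, each with a positive integer coefficient. Thus $\|\mathbf{y}\|^{d-2}-a_{ij}^2$ is SOS, and so is $(N+M)''$. Finally, write $\mathbf{y}_m(\mathbf{x})=A_m\mathbf{x}+\mathbf{b}_m$, substitute $\mathbf{y}=\mathbf{y}_m(\mathbf{x})$ and $\mathbf{v}=A_m\mathbf{w}$, and sum over $m$. $\square$

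## 3 Comparison with Earlier Proofs

We compare the proofs by what each must establish when written out in full. Table 1 gives a summary.

| | Full-dimensional cone [10, 1] | Power basis [12] | Polarization | Hessian growth [6] | Ours |
|---|---|---|---|---|---|
| Key fact | The cone has an interior point | A matrix of order $\binom{n+d}{d}$ is invertible | Cancellation among $2^d$ powers | A bound on $\nabla^2 f$ for arbitrary $f$ | Eqs. (1) and (2) |
| Passage to $h,g$ | Expand in a basis, or take a small step | Solve a linear system, sort by sign | Substitute, sort by sign | Choose a large constant | Substitute |

Table 1: Ingredients of the proofs of Theorem 1.

### 3.1 Full-Dimensional Cones

The argument of [10] passes through three propositions and three lemmas, and one step needs repair. Its Lemma 2 uses continuity of eigenvalues to conclude that $p=\sum_i(x_i^d+x_i^2)$ stays convex under small perturbations. The admissible size of the perturbation, however, depends on $\mathbf{x}$. For $n\ge2$, $d\ge4$ and any $\epsilon\ne0$,

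$$\frac{\partial^2}{\partial x_1^2}\big(p+\epsilon x_1^2x_2\big)\Big|_{x_1=0}=2+2\epsilon x_2,$$

which is negative at $x_2=-2/\epsilon$. The statement of that lemma is nevertheless true, as it follows from Theorem 1.

Ahmadi and Hall [1] obtain a valid interior point from a bivariate construction and an induction on $n$. Their longer proof also gives diagonally dominant certificates, a refinement that we do not reprove.

### 3.2 Sums of Powers

The proof in [12] relies on a separately established nonsingularity theorem. A shorter version of this route uses the polarization identity

$$y_1\cdots y_d=\frac{1}{2^d\,d!}\sum_{\boldsymbol{\epsilon}\in\{\pm1\}^d}\epsilon_1\cdots\epsilon_d\,(\boldsymbol{\epsilon}^T\mathbf{y})^d .$$

One expands the powers, determines which terms cancel, substitutes as in Theorem 1, and sorts the summands by sign. We use the identity $M=(N+M)-N$ instead, at the price of Eqs. (1) and (2).

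The exponential size is inherent in this route. Writing $y_1\cdots y_d$ as a linear combination of $d$-th powers of linear forms takes at least $2^{d-1}$ terms [3], and Fatemi *et al.* [4, Theorem 3.2] state the corresponding bound for decompositions built from such powers. Lemma 1 adds and subtracts a single power of a quadratic.

### 3.3 Hessian Growth

The closest argument is that of Lu *et al.* [6, Proposition 2.1]. It shows that if $\|\nabla^2f(\mathbf{x})\|\le L(1+\|\mathbf{x}\|^r)$ for all $\mathbf{x}$, then

$$L\Big(\tfrac{1}{r+2}\|\mathbf{x}\|^{r+2}+\tfrac12\|\mathbf{x}\|^2\Big)-f(\mathbf{x})$$

is convex. Although stated for another purpose, this yields Theorem 1 with $r=d-2$. To apply it, one bounds the operator norm of the Hessian of a general $f$ by a polynomial in $\|\mathbf{x}\|$. One then absorbs the intermediate powers by treating $\|\mathbf{x}\|\le1$ and $\|\mathbf{x}\|\ge1$ separately, which produces $L$.

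Our proof shares Eq. (1) with this argument. It needs the Hessian bound only for $y_1\cdots y_d$, so the intermediate powers, the case distinction, the quadratic summand and the constant $L$ all drop out. The polynomial $f$ is never differentiated or estimated.

This argument and polarization are the shortest earlier proofs we know. Both are already brief, so our gain over them is modest and consists of removing the steps listed above. The gain over the cone arguments is much larger.

## 4 Conclusions

We derived the degree-preserving concave-convex decomposition of polynomials from the convexity of $\|\mathbf{y}\|^d+y_1\cdots y_d$. The proof consists of two lines of inequalities and an affine substitution. The resulting decomposition is explicit, respects the structure of a graphical model, and is SOS-convex.
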